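# The Asymptotic Event Cost of Fixed-Threshold Consensus under Pairwise Tolerances Is a Linear Program up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many events a leader-follower multiagent system needs to hold a consensus accuracy $\kappa$ under a fixed-threshold trigger, and how the followers should share them. We consider $N$ strict-feedback followers of order $n\ge2$ with smooth, bounded, Lipschitz nonlinearities, a smooth leader with bounded derivatives, a common threshold, and continuous control signals. As $\kappa\to0$, the least count is $\kappa^{-1/n}$ times the integral of a static rate, to leading order. A fixed-time output-feedback controller with a shared clock and shared commands approaches this limit without knowing the nonlinearities. When accuracy is specified by pairwise tolerances, as on every directed tree, the rate lies between the value of an explicit linear program and $O((\log N)^{1/n})$ times that value. On a path with equal tolerances the factor is constant, so identical followers need a total rate of only $O(N^{1-1/n})$. On trees the factor can reach order $(\log N)^{1/(2n)}$. For individual rates spanning $K$ octaves, the worst factor over all tolerance metrics is exactly of order $K^{1/n}$.

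## I. INTRODUCTION

Event-triggered control of multiagent systems (MASs) is used to reduce the number of transmissions [1]. For uncertain nonlinear systems, a standard rule updates the actuator whenever the control signal has moved by a fixed threshold [2], [3]. Zhou et al. [4] combined this rule with a state observer and a fixed-time design that aims to keep each local consensus error in a prescribed band. They report 738, 943, 750 and 872 events for their four followers. However, their analysis of the events stops at excluding Zeno behavior. It does not say how many events the bands require, or which followers have to produce them.

Event rates have been studied in other settings. Khojasteh et al. [5] bounded transmission rates for linear loops with delay. Gleizer and Mazo [6] computed the average inter-event time of a given linear design. Meister et al. [7] compared time- and event-triggered consensus of noisy single integrators. Sager and Zeile [8] bounded the once-integrated error of integer controls with limited switching. For one chain of integrators, the $n$th-power relation between switching interval and accuracy is classical [9], and its extremal waveforms go back to Hörmander [10]. We know of no result that determines the least count for a network with coupled error bands.

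The coupling matters for the following reason. A fixed threshold confines each held input to a lattice, so a follower must oscillate around the input that it needs. The bands in [4] constrain differences of outputs. Neighbors can therefore oscillate together, slowly and with large amplitude, and a fast follower can absorb the oscillations of slow ones. Under the assumptions of Section II, our contributions are as follows.

1. For any digraph with a spanning tree rooted at the leader, we reduce the least event count as $\kappa\to0$ to a static problem. An observer-based fixed-time controller with a shared clock and shared commands approaches this count.
2. For pairwise tolerances, we show that one linear inequality per pair of agents determines the static rate within a factor $O((\log N)^{1/n})$. On paths with equal tolerances, the factor is an absolute constant. This is the main result.
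3. We prove that a logarithmic loss is unavoidable even on trees. In terms of the spread of the individual rates, we find its exact order over all tolerance metrics.

The pairwise inequalities turn out to say that the $n$th powers of the event rates form a gradient in the sense of Hajłasz [11]. Our converse borrows Lipschitz truncation, as used in [11], and the Calderón–Zygmund decomposition [12]. It assigns one pulse frequency to each piece of the decomposition.

Section II describes the problem and Section III constructs the controller. Section IV contains the theorems and their proofs, Section V gives two examples, and Section VI concludes.

## II. PROBLEM DESCRIPTION

### A. Graph Theory

The leader is node $0$ and the followers are nodes $1,\dots,N$. The weight $o_{ij}\ge0$ is positive when $i$ receives the output $y_j$. We assume that the digraph has a spanning tree rooted at the leader, and write $\pi(i)$ for the parent of $i$ in it. Put $e_i=y_i-y_0$, so that $e_0=0$.

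The control objective is $\|e(t)\|\le\kappa$ for a fixed norm on $\mathbb R^N$. Two choices are of interest.

- The bands of [4] correspond to $\|e\|=\max_i|\gamma_i|/\kappa_i$, where $\gamma_i=\sum_{j=0}^No_{ij}(e_i-e_j)$ and $\kappa_i>0$. The spanning tree makes this a norm.
- *Pairwise tolerances* correspond to
$$\|e\|_d=\max_{0\le i<j\le N}|e_i-e_j|/d_{ij},$$
where $d$ is a metric on $\{0,\dots,N\}$.

If the digraph is a directed tree, the first choice is a case of the second. The metric is then the path metric with edge lengths $\kappa_i/o_{i\pi(i)}$.

### B. System Description

Follower $i$ has order $n\ge2$ and dynamics
$$\begin{aligned}\dot x_{i,m}&=x_{i,m+1}+f_{i,m}(x_{i,1},\dots,x_{i,m}),\quad m<n,\\ \dot x_{i,n}&=\bar u_i+f_{i,n}(x_{i,1},\dots,x_{i,n}),\qquad y_i=x_{i,1}.\end{aligned}\tag{1}$$
Its controller produces a continuous signal $w_i$. With a common threshold $\xi>0$, the actuator applies
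$$\bar u_i(t)=w_i(t_k)\ \text{ on }[t_k,t_{k+1}),\qquad t_{k+1}=\inf\{t>t_k:|w_i(t)-w_i(t_k)|\ge\xi\},\tag{2}$$
starting from $t_0=0$. We take $w_i(0)=0$, since any other given initial value can be absorbed into $f_{i,n}$. By continuity, each event changes $\bar u_i$ by exactly $\pm\xi$. Thus $\bar u_i\in\xi\mathbb Z$, and the number of events is the total variation of $\bar u_i/\xi$.

*Assumption 1:* The unknown functions $f_{i,m}$ are smooth, bounded and globally Lipschitz. The leader's output $y_0$ and its first $n+1$ derivatives are continuous and bounded.

Define $x^*_{i,1}=y_0$ and $x^*_{i,m+1}=\dot x^*_{i,m}-f_{i,m}(x^*_{i,1},\dots,x^*_{i,m})$. The feedforward input $u_i^*=x^*_{i,n+1}$ is bounded and Lipschitz in time. We call
$$\theta_i(t)=u_i^*(t)/\xi,\qquad\theta_0=0,$$
the *phase* of agent $i$. With $z_{i,m}=x_{i,m}-x^*_{i,m}$ and $z_{i,n+1}=\bar u_i-u_i^*$, we have $z_{i,1}=e_i$ and
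$$\dot z_{i,m}=z_{i,m+1}+g_{i,m},\qquad|g_{i,m}|\le C\min\{1,|z_{i,1}|+\dots+|z_{i,m}|\},\quad m\le n.\tag{3}$$
Here and below, $|\cdot|$ is the maximum norm and $C$ may change from line to line.

### C. Lattice Splines

For $\theta\in\mathbb R^N$, a *$\theta$-spline* is an $n$-fold primitive $q$ of a step function with values in $\mathbb Z^N-\theta$. Scalar $a$-splines are defined in the same way. Let $V(q;I)$ be the sum of the total variations of the $q_i^{(n)}$ on the interior of an interval $I$. For periodic $q$, let $R_i(q)$ be the variation of $q_i^{(n)}$ per unit time. The static rate is
$$\Phi(\theta)=\inf\Big\{\sum_iR_i(q):q\text{ is a periodic }\theta\text{-spline with }\sup_t\|q(t)\|\le1\Big\}.\tag{4}$$
The rescaling $q\mapsto\nu^{-n}q(\nu\,\cdot)$ preserves $\theta$-splines. Hence $\Phi(\theta)\le(\sup\|q\|)^{1/n}\sum_iR_i(q)$ for every periodic $\theta$-spline.

The basic waveform is
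$$W(a,t)=\sum_{m\ne0}\frac{1-e^{-2\pi\mathrm ima}}{(2\pi\mathrm im)^{n+1}}\,e^{2\pi\mathrm imt}.$$
It is 1-periodic in both arguments, and $W(0,\cdot)=0$. For $a\in[0,1)$, its $n$th derivative on $[0,1)$ is $\mathbf 1_{[0,a)}-a$. So it is an $a$-spline with at most two unit jumps per period. Put
$$c(a)=\tfrac12\big(\max_tW(a,t)-\min_tW(a,t)\big),\qquad\rho(a)=2c(a)^{1/n},$$
and let $\langle a\rangle$ be the distance from $a$ to $\mathbb Z$. Then
$$|W(a,t)-W(a',t)|\le\frac{4|a-a'|}{(2\pi)^n},\qquad\frac{\langle a\rangle}{(2\pi)^n}\le c(a)\le\frac{4\langle a\rangle}{(2\pi)^n}.\tag{5}$$
The upper bounds follow by differentiating the series in $a$, since $2\zeta(n)<4$. For the lower bound, the first Fourier coefficient of $W(a,\cdot)$ has modulus $\sin(\pi\langle a\rangle)/(\pi(2\pi)^n)$, and this is at most $2c(a)/\pi$.

The first lemma uses the classical comparison argument associated with [10].

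*Lemma 1:* A periodic scalar $a$-spline with $|q|\le D$, where $D>0$, has rate at least $\rho(a)D^{-1/n}$.

**Proof:** We may assume $0<a<1$. Take $\nu>0$ and $0<\lambda<1$ with $\lambda\nu^{-n}c(a)>D$. Let $\psi$ be $\lambda\nu^{-n}W(a,\nu t)$, shifted by a constant so that its range is symmetric. Then $\psi-q$ alternates in sign at the maxima and minima of $\psi$. By Rolle's theorem, $(\psi-q)^{(n)}$ has at least $2\nu T-O(1)$ sign changes on $[0,T]$.

Now $\psi^{(n)}$ takes values in $(-a,1-a)$, whereas $q^{(n)}$ avoids this interval. So $q^{(n)}$ has the same number of sign changes, and each costs a jump of at least one. Let $\nu$ increase to $(c(a)/D)^{1/n}$. ∎

*Lemma 2:* Let $h$ be periodic and piecewise polynomial of degree $n$, with $|h^{(n)}|\ge A>0$ and at most $R$ knots per unit time on average. Then the mean of $|h|$ is at least $A/(n!(4R)^n)$.

**Proof:** By the Korkine–Zolotarev theorem [13], a monic polynomial of degree $n$ has $L^1$ norm at least $4^{-n}l^{n+1}$ on an interval of length $l$. Sum over the pieces in one period and apply Jensen's inequality. ∎

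The next lemma converts periodic splines into finite packets and back.

*Lemma 3:* The function $\Phi$ is bounded and uniformly continuous. There is $C_0$, depending only on $n$ and the norm, with the following property. For each $\delta\in(0,1/8)$ there is $C_\delta$ such that, for all sufficiently large $L$ and all $\theta$:

1. Every $\theta$-spline on $[0,L]$ with $\|q\|\le1+\delta$ has $V(q;[0,L])\ge(\Phi(\theta)-C_0\delta)L$.
2. There is a $\theta$-spline $p^\theta$ on $[0,L]$ whose derivatives of orders $0,\dots,n-1$ vanish at both ends, and
$$\|p^\theta\|\le1-\delta,\qquad|(p^\theta)^{(n)}|\le C_\delta,\qquad V(p^\theta;[0,L])\le(\Phi(\theta)+C_0\delta)L.$$

**Proof:** *Continuity.* Adding $\nu^{-n}W(\theta_i-\theta_i',\nu t)$ to each component turns a periodic $\theta'$-spline into a $\theta$-spline. The result is periodic for a dense set of $\nu$. By (5),
$$\Phi(\theta)\le(1+C\nu^{-n}|\theta-\theta'|)^{1/n}(\Phi(\theta')+2N\nu)\quad\text{for all }\nu>0.$$
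Since $\Phi(0)=0$ and $\Phi$ is $\mathbb Z^N$-periodic, $\Phi$ is bounded and uniformly continuous.

*Closing a spline.* On an interval $I$, a spline differs from a polynomial of degree at most $n$ by a function whose derivatives of orders $0,\dots,n$ are $O(V(q;I))$. Therefore
$$\max_{m\le n}\sup_I|q^{(m)}|\le C_{|I|}\big(\sup_I|q|+V(q;I)\big).\tag{6}$$
Suppose $\|q\|\le2$ on an interval of length at least 2, and $V\le M$ on its first and last unit intervals. Multiply $q$ by a cutoff $\chi\in[0,1]$ that vanishes near the ends and equals one outside these two unit intervals. By (6), $|(\chi q)^{(n)}|\le B$ on both of them, where $B$ depends on $M$.

For each component, choose lattice values $\alpha\in[-B-1,-B]$ and $\beta\in[B,B+1]$. Divide the two unit intervals into cells of length $1/l$. On each cell, replace $(\chi q_i)^{(n)}$ by an $\{\alpha,\beta\}$-valued function with at most $n$ switches and the same moments of orders $0,\dots,n-1$.

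Such a function exists by Markov's argument [14]. Among the $[\alpha,\beta]$-valued functions with these moments, take one that maximizes the $n$th moment. Its moment vector lies on the boundary of the convex set of all moment vectors in $\mathbb R^{n+1}$. It therefore maximizes the integral against some nonzero polynomial of degree at most $n$, and so equals $\beta$ or $\alpha$ according to the sign of that polynomial.

The resulting spline agrees with $\chi q$ to order $n-1$ at all cell ends and differs from it by $O(Bl^{-n})$. For large $l$, its norm is at most $\sup\|q\|+\delta$. Its variation exceeds that of $q$ by at most a constant depending on $M$ and $\delta$. It can be repeated periodically at an extra cost $O(B+1)$ per period.

*Part 1.* We may assume $V(q;[0,L])\le L\max\Phi$. The initial and final segments of length $\delta L$ then each contain a unit interval with $V\le2\max\Phi/\delta$. Restrict $q$ to the interval that they span, close it, and repeat it. This gives
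$$(1-2\delta)L\,\Phi(\theta)\le(1+2\delta)^{1/n}\big(V(q;[0,L])+C_\delta\big),$$
which proves the claim for large $L$.

*Part 2.* Choose nearly optimal periodic splines at the points of a sufficiently fine finite net in $\mathbb R^N/\mathbb Z^N$. Correct their phases as in the continuity step, with $\nu=\delta$, and rescale time by a factor $1+O(\delta)$. For every $\theta$ we obtain a spline with norm at most $1-2\delta$ and
$$V(q;I)\le(\Phi(\theta)+C\delta)|I|+C_\delta\quad\text{for every }I.$$
By (6), its $n$th derivative is bounded uniformly in $\theta$. Close it on $[0,L]$ and take $L$ large. ∎

## III. CONTROLLER DESIGN

Fix $\delta\in(0,1/8)$ and take $L$ as in Lemma 3, with $N(2C_\delta+1)\le\delta L$. Put
$$\varepsilon=(\kappa/\xi)^{1/n},\qquad\tau=L\varepsilon.$$
Let $A$ be the exponential of the upper shift matrix of size $n+1$. Let $\mathbf b$ be the last unit column and $\mathbf c$ the first unit row. Since $A-I$ is strictly upper triangular with ones on the superdiagonal, $(A,\mathbf b)$ is controllable and $(\mathbf c,A)$ is observable. Choose $F$ and $G$ so that $A+\mathbf bF$ and $A-G\mathbf c$ are nilpotent.

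Follower $i$ samples its output relative to its parent and runs the deadbeat observer
$$\eta_i(k+1)=(A+\mathbf bF-G\mathbf c)\eta_i(k)+\tau^{-n}G\big(y_i(k\tau)-y_{\pi(i)}(k\tau)\big).\tag{7}$$

### A. Control Design

*Step 1:* Each follower updates a real-valued command by
$$v_i(k+1)=v_i(k)+F\eta_i(k).\tag{8}$$

*Step 2:* On the block $[k\tau,(k+1)\tau)$, the planned input is
$$u_i(k\tau+\varepsilon s)=v_i(k)+\xi\,\big(p_i^{v(k)/\xi}\big)^{(n)}(s),\qquad0\le s<L.\tag{9}$$
It takes values in $\xi\mathbb Z$. The packet starts and ends at rest, so an integrator chain shows no trace of it at the sampling instants.

### B. Event-Triggered Controller

Split every jump of (9), including the jump from the previously held level, into steps of size $\xi$. Place the steps at distinct times inside the block. Take these times so close to the planned ones that the resulting input $\bar u_i$ differs from $u_i$ by at most $\tau^2$ in $L^1$ on the block.

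Let $w_i=\bar u_i$ except on short disjoint intervals in the block, each ending at a step. On each such interval, let $w_i$ move linearly to the next level. Then $w_i$ is continuous, and (2) produces exactly $\bar u_i$.

**Remark 1:** The controller uses neither the functions $f_{i,m}$ nor the unmeasured states. It does need a shared clock, and the choice of packet requires the vector $v(k)$ once per block. As in [4], only actuator events are counted. Each block contains finitely many events, but no minimum spacing is imposed.

## IV. STABILITY AND EVENT-RATE ANALYSIS

Fix $0<T_1<T_2$. Let $\mathcal N_\kappa$ be the least total number of events on $[T_1,T_2]$, over all initial states and all continuous signals $w_i$ that keep $\|e\|\le\kappa$ on this interval. The signals may be chosen with full knowledge of the system and its future.

**Theorem 1:** For the MAS (1)–(2) under Assumption 1, with any norm,
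$$\lim_{\kappa\to0}(\kappa/\xi)^{1/n}\mathcal N_\kappa=\int_{T_1}^{T_2}\Phi(\theta(t))\,dt.\tag{10}$$
Moreover, for each $\delta$ there is $\kappa_0>0$, independent of the initial states, such that the controller of Section III has the following properties for $\kappa<\kappa_0$.

1. All closed-loop signals are bounded.
2. From every initial state, $\|e(t)\|\le\kappa$ for $t\ge T_0=2(n+1)^2N\tau$.
3. Its event count on $[T_1,T_2]$, multiplied by $\varepsilon$, exceeds the integral in (10) by at most $(C_0+1)\delta(T_2-T_1)+o(1)$ as $\kappa\to0$.

**Proof:** Constants in this proof may depend on $\delta$ and $L$, but not on $\kappa$ or the initial states.

*Lower bound.* Consider a block $[t_*,t_*+\tau]\subset[T_1,T_2]$ with at most $L\max\Phi$ events in its interior. Put
$$Z_{i,m}(s)=\frac{z_{i,m}(t_*+\varepsilon s)}{\xi\varepsilon^{n+1-m}},\qquad m\le n.$$
By (3), $Z$ solves an integrator chain with input $\bar u/\xi-\theta(t_*)$ and a perturbation $O(\varepsilon(1+|Z|))$. Its first components are $e/\kappa$.

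Let $Q=(q,\dots,q^{(n-1)})$ solve the unperturbed chain with the same initial value. Then $q$ is a $\theta(t_*)$-spline whose variation is the number of events. Writing $\Delta=\sup|Z-Q|$ and using (6), we get
$$\Delta\le C\varepsilon(1+\sup|Z|),\qquad\sup|Q|\le C(1+\Delta).$$
Thus $\Delta=O(\varepsilon)$, and $\|q\|\le1+\delta$ for small $\kappa$. By Lemma 3, the block has at least $(\Phi(\theta(t_*))-C_0\delta)L$ events. Blocks with more than $L\max\Phi$ events satisfy this bound trivially. Summing over blocks and letting first $\kappa$ and then $\delta$ tend to zero gives the lower bound in (10).

*The controller.* Put $X_0=0$ and
$$X_i(k)=\big(\tau^{-n}z_{i,1},\dots,\tau^{-1}z_{i,n},\ v_i(k)-u_i^*\big)^T\Big|_{t=k\tau}.$$
Scale time within a block to $[0,1]$, and let $Y$ denote the states $\tau^{m-n-1}z_{i,m}$. The nonlinear terms $\tau^{m-n}g_{i,m}$ are at most $C\min\{\tau^{1-n},\tau|Y|\}$. The variation of $u^*$ and the splitting of jumps contribute $O(\tau)$.

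The packet input is bounded, so Gronwall's inequality gives $|Y|\le C(1+|X(k)|)$. Throughout the block, $Y$ therefore differs from the response of the unperturbed chain by at most
$$C\min\{\tau^{1-n},\ \tau(1+|X(k)|)\}.\tag{11}$$
Since the packet ends at rest, up to errors of size (11) we have
$$X_i^+=(A+\mathbf bF)X_i-\mathbf bF(X_i-\eta_i),\qquad(X_i-\eta_i)^+=(A-G\mathbf c)(X_i-\eta_i)+G\mathbf cX_{\pi(i)}.$$
Ordered along the spanning tree, this system is block triangular with nilpotent diagonal blocks. Its $l$th power vanishes for $l=2(n+1)N$.

Hence, for $k\ge l$, the state $\Sigma(k)=(X(k),\eta(k))$ is bounded by a constant times the largest of the last $l$ errors. The first bound in (11) gives $|\Sigma(k)|\le C\tau^{1-n}$ for $k\ge l$, whatever the initial state. The second bound then gives, by induction,
$$|\Sigma(k)|\le C\tau^{j-n}\quad\text{for }k\ge jl,\qquad j=1,\dots,n+1.$$
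This proves property 1. For $k\ge(n+1)l$ it also yields
$$e(k\tau+\varepsilon s)=\kappa\,p^{v(k)/\xi}(s)+O(\tau^{n+1}),\qquad v(k)/\xi=\theta(k\tau)+O(\tau).$$
Because $\tau^{n+1}=o(\kappa)$ and $\|p\|\le1-\delta$, property 2 follows.

Each later block costs at most $(\Phi(v(k)/\xi)+C_0\delta)L$ events for its packet. The initial jump costs at most $N(2C_\delta+1)\le\delta L$ more. Summation and the continuity of $\Phi$ prove property 3, and with it the upper bound in (10). ∎

We now determine $\Phi$ for pairwise tolerances $\|\cdot\|_d$. Call $r\in[0,\infty)^N$ *admissible* if, with $r_0=0$,
$$r_i+r_j\ge\rho(\theta_i-\theta_j)\,d_{ij}^{-1/n}\qquad(0\le i<j\le N).\tag{12}$$
Let $\Lambda(\theta)$ be the minimum of $\sum_ir_i$ over admissible $r$. This linear program is a fractional vertex cover problem.

**Theorem 2:** There is an absolute constant $C$ such that, for all $n\ge2$, $N$, $d$ and $\theta$:

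1. The rates of every spline allowed in (4) are admissible. In particular, $\Lambda\le\Phi$.
2. If $r$ is admissible and positive, with $\max_ir_i\le2^K\min_ir_i$ for some $K\ge1$, then $\Phi\le CK^{1/n}\sum_ir_i$. Consequently,
$$\Lambda\le\Phi\le C(\log_22N)^{1/n}\Lambda.\tag{13}$$
3. If $d_{ij}=|i-j|$, then $\Phi\le C\Lambda$.

**Proof:** With $q_0=0$, the difference $q_i-q_j$ is a $(\theta_i-\theta_j)$-spline bounded by $d_{ij}$. Its rate is at most $R_i+R_j$, so part 1 follows from Lemma 1.

For the other parts, fix a positive admissible $r$ and put $r_*=\min_{i\ge1}r_i$.

*Step 1: Lifting the phases.* By (5) and (12),
$$\langle\theta_i-\theta_j\rangle\le d_{ij}\big(2\pi\max\{r_i,r_j\}\big)^n.$$
Choose $\alpha$ uniformly at random in $(0,1)$, and put $\sigma_i=\langle\theta_i-\alpha\rangle$. Each $\sigma_i$ is uniform on $(0,1/2)$. Almost surely, $\theta_i$ has a representative $\varphi_i\in(\alpha-1,\alpha)$ modulo one, and $\varphi_0=0$.

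If $|\varphi_i-\varphi_j|\le1/2$, this difference equals $\langle\theta_i-\theta_j\rangle$. Otherwise $\langle\theta_i-\theta_j\rangle\ge\sigma_i+\sigma_j$, while $|\varphi_i-\varphi_j|<1$. In both cases,
$$|\varphi_i-\varphi_j|\le\langle\theta_i-\theta_j\rangle/\max\{\sigma_i,\sigma_j\}.$$
Thus $s_i=r_i\sigma_i^{-1/n}$ satisfies $s_0=0$, $s_i>r_*$ for $i\ge1$, and
$$|\varphi_i-\varphi_j|\le d_{ij}\big(2\pi\max\{s_i,s_j\}\big)^n.\tag{14}$$

*Step 2: Superposing pulses.* Suppose $\varphi=\sum_ka^k$ is a finite decomposition with $a_0^k=0$, and the frequencies $\nu_k$ are commensurate. Then
$$q_i(t)=\sum_k\nu_k^{-n}W(a_i^k,\nu_kt)$$
is a periodic $\theta$-spline. By (5),
$$|q_i-q_j|\le4\sum_k\frac{|a_i^k-a_j^k|}{(2\pi\nu_k)^n},\qquad R_i(q)\le2\sum_{k:\,a_i^k\ne0}\nu_k.\tag{15}$$

*Step 3: General metrics.* Let $E_k=\{i:s_i\le2^kr_*\}$, so that $E_0=\{0\}$. By (14), $\varphi$ is $(2\pi2^kr_*)^n$-Lipschitz on $E_k$. McShane's theorem [15] extends a real Lipschitz function from a subset of a metric space without increasing its constant. Let $\varphi^k$ be such an extension for $k\ge1$, and let $\varphi^0=0$.

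The difference $a^k=\varphi^k-\varphi^{k-1}$ vanishes on $E_{k-1}$ and is $\frac54(2\pi2^kr_*)^n$-Lipschitz. Take
$$\nu_k=2^kr_*\Big\lceil\big(5(K+k)^2/K\big)^{1/n}\Big\rceil.$$
Then (15) gives
$$|q_i-q_j|\le d_{ij}\sum_{k\ge1}\frac K{(K+k)^2}\le d_{ij}.$$

Let $k_i$ be the first index with $i\in E_{k_i}$. We have $2^{k_i}r_*<2s_i$ and $k_i\le K+1+\log_2(1/\sigma_i)$. Since $\nu_{k+1}\ge2\nu_k$ and $n\ge2$,
$$R_i(q)\le4\nu_{k_i}\le CK^{1/n}r_i\,\sigma_i^{-1/2}\big(3+\log_2(1/\sigma_i)\big).$$
The factor involving $\sigma_i$ has finite expectation. Some $\alpha$ therefore gives $\sum_iR_i(q)\le CK^{1/n}\sum_ir_i$.

If $\Lambda=0$, then $\theta\in\mathbb Z^N$ and $\Phi=0$. Otherwise, replace each entry of an optimal $r$ by $\max\{r_i,\Lambda/N\}$. The sum is then at most $2\Lambda$, and the ratio of any two entries is at most $N$. This proves (13).

*Step 4: Paths.* We choose the decomposition so that each edge is affected by at most three frequencies.

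For a finite set $S$ of positive integers, form $S^+\supset S$ as follows. Take the elements of $S$ in turn, and for each one add the first integer to its right that is neither in $S$ nor already added. Then $|S^+|=2|S|$. Exactly half of every maximal run of consecutive integers in $S^+$ belongs to $S$. Also, $i\in S$ implies $i+1\in S^+$.

Put $B_k=\{i\le N:s_i>4^kr_*\}$. Starting from empty sets for large $k$, define
$$\Omega_k=(\Omega_{k+1}\cup B_k)^+,\qquad k\ge0.$$
The inequality $|\Omega_k|\le2|\Omega_{k+1}|+2|B_k|$ gives
$$\sum_{k\ge0}4^k|\Omega_k|\le4\sum_{k\ge0}4^k|B_k|\le\frac{16}{3r_*}\sum_is_i.\tag{16}$$

Define $\varphi^k$ on $\{0,\dots,N\}$ to equal $\varphi$ outside $\Omega_k$. On a maximal run $\{j+1,\dots,j'-1\}$ of $\Omega_k$ with $j<N$, define it as follows.

- If $j'>N$, let $\varphi^k$ be constant and equal to $\varphi_j$.
- If $j'\le N$, pass from $\varphi_j$ to $\varphi_{j'}$ using equal increments $\varphi_i^k-\varphi_{i-1}^k$ at the indices $i\in(j,j']\setminus\Omega_{k+1}$, and zero increments at the others.

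In the second case at least half of the indices are used, and $j,j'\notin B_k$. By (14), every increment of $\varphi^k$ is at most $2(2\pi4^kr_*)^n$ in absolute value. Moreover $\varphi^0=0$, because $\Omega_0\supset\{1,\dots,N\}$.

Now let $k_i$ be the last index with $i\in\Omega_{k_i}$. The increment of $\varphi^k$ at $i$ is zero for $k<k_i$. For $k\ge k_i+2$, neither $i$ nor $i-1$ lies in $\Omega_k$, so the increment equals that of $\varphi$. Hence $a^k=\varphi^k-\varphi^{k-1}$ has a nonzero increment at $i$ for at most three values of $k$.

With $\nu_k=6\cdot4^kr_*$, inequality (15) gives
$$|q_i-q_{i-1}|\le3\cdot4\cdot2(1+4^{-n})6^{-n}<1.$$
Since $a^k$ vanishes outside $\Omega_{k-1}$, (15) and (16) give
$$\sum_iR_i(q)\le2\sum_{k\ge1}\nu_k|\Omega_{k-1}|\le256\sum_is_i.$$
Finally, $\mathbb Es_i\le2\sqrt2\,r_i$. Choose a suitable $\alpha$ and let $r$ approach an optimal vector. ∎

**Remark 2:** Theorem 1 covers the bands of [4] on every digraph with a rooted spanning tree. Theorem 2 describes those bands on directed trees. On other digraphs, the lower bound still holds with $d_{ij}=\max\{|e_i-e_j|:\|e\|\le1\}$, but we do not claim a matching upper bound.

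The loss in Theorem 2 is not caused by the use of superposed pulses. The next result applies to all splines.

**Theorem 3:** Let $n\ge2$ and $K\ge2$ be integers.

1. There are a metric $d$, phases $\theta$ and a positive admissible $r$ with $\max r_i\le2^K\min r_i$ such that
$$\Phi\ge\frac{K^{1/n}}{8n}\sum_ir_i.$$
2. There are a directed tree with unit edge lengths and $N<2^{2K+1}$ followers, and phases $\theta$, such that $\Phi\ge c_nK^{1/(2n)}\Lambda>0$. Here $c_n>0$ depends only on $n$.

**Proof:** Both constructions place groups of followers with equal phases at *sites*. Given a spline allowed in (4), choose a follower of least rate from each site $x$. Write $q_x$ and $R_x$ for its component and rate.

We use one consequence of (5). For $n\ge2$ and $\mu,D>0$,
$$|a|\le\tfrac43\mu^nD\quad\Longrightarrow\quad\rho(a)D^{-1/n}\le\frac{(16/3)^{1/n}}\pi\,\mu<\mu.\tag{17}$$

*Part 1.* Put $l_k=lK^{-k}$. Give the box $Q=\prod_{k=1}^K[-l_k,l_k]$ the maximum metric, and define
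$$\theta(x)=\sum_{k=1}^K2^{kn}x_k.$$
Choose $l>0$ so small that $|\theta|\le1/4$ on $Q$. Place the leader at the origin.

For each $k\le K$, tile $\prod_{j<k}[-l_j,l_j]$ by cubes of half-side $l_{k+1}$. Each center $p$ gives two sites of *level* $k$,
$$p^\pm=(p,\pm l_k,0,\dots,0).$$
For $k=1$ there is a single pair. For a suitable integer $M$, distribute $M2^{-k}$ followers equally over the sites of level $k$. Distinct followers at one site are assigned the least distance occurring between distinct sites or between a site and the origin. This defines a metric.

On the origin and the sites of level at most $k$, the phase is $\frac432^{kn}$-Lipschitz. By (17), assigning $r_i=2^k$ at level $k$ is admissible, and $\sum_ir_i=MK$.

Fix $t$ and extend $x\mapsto q_x(t)$ to a 1-Lipschitz function $H$ on $Q$. Since the metric is the maximum metric, $\sum_k|\partial_kH|\le1$ almost everywhere. Put
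$$D_p=\frac{q_{p^+}-q_{p^-}}{2l_k}.$$
Every segment crossing $Q$ in direction $k$ has its endpoints within $l_{k+1}$ of a pair $p^\pm$, and each pair serves the same fraction of segments. The average of $|\partial_kH|$ over $Q$ is therefore at least $\operatorname{avg}_p|D_p|-1/K$. Summing over $k$ gives
$$\sum_{k=1}^K\operatorname{avg}_p|D_p(t)|\le2.\tag{18}$$

The numerator of $D_p$ is an $a$-spline with $a=2l_k2^{kn}\le1/2$, so $|D_p^{(n)}|\ge2^{kn}$. Let $\bar R_k$ be the average of $R_{p^+}+R_{p^-}$ over the pairs of level $k$. Average (18) in time, and apply Lemma 2 and Jensen's inequality:
$$\sum_{k=1}^K(2^k/\bar R_k)^n\le2\cdot4^nn!\le(4n)^n.$$
The power mean inequality gives $\sum_k2^{-k}\bar R_k\ge K^{1+1/n}/(4n)$. The total rate is at least $\frac M2\sum_k2^{-k}\bar R_k$, which proves part 1.

*Part 2.* Start with the path $0,1,\dots,2^K$, rooted at $0$. Put $h_k=2^{K-k}$. A node $x\ge1$ is a site of level $k\in\{0,\dots,K\}$ if it is an odd multiple of $h_k$. Attach equally many leaves to the sites of each level, so that level $k$ has $2^{2K-k}$ followers in all. Give each site and its leaves the phase
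$$\theta(x)=l^n\sum_{k=1}^K2^{kn}\operatorname{dist}(x,2h_k\mathbb Z),$$
where $l>0$ is so small that $\theta\le1/4$.

The $k$th term vanishes at the root and at all sites of level below $k$. By (17), $r_i=l2^k$ at level $k$ is admissible. Thus
$$0<\Lambda\le(K+1)4^Kl.\tag{19}$$

The chosen followers satisfy $|q_x-q_{x'}|\le3|x-x'|$. For a site $x$ of level $k\ge1$, put
$$D_x=\frac{2q_x-q_{x-h_k}-q_{x+h_k}}{2h_k}.$$
These are the Haar coefficients of the increments of $x\mapsto q_x(t)$. Bessel's inequality gives
$$\sum_{k=1}^K\operatorname{avg}_{x\text{ of level }k}D_x(t)^2\le9.$$

On $[x-h_k,x+h_k]$, the terms of $\theta$ with index below $k$ are affine. Those with index above $k$ vanish at the three points in $D_x$. The numerator of $D_x$ is therefore an $a$-spline with $a=2h_kl^n2^{kn}\le1/2$, and $|D_x^{(n)}|\ge l^n2^{kn}$.

Let $\bar R_k$ be the average of $R_x+R_{x-h_k}+R_{x+h_k}$ over level $k$, with $R_0=0$. Lemma 2 and Jensen's inequality give $\sum_k(l2^k/\bar R_k)^{2n}\le9(4^nn!)^2$. Hence
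$$\sum_{k=1}^K2^{-k}\bar R_k\ge c_n'\,l\,K^{1+1/(2n)}.\tag{20}$$

Level $k$ has $2^{k-1}$ sites. Every site of level at most $k$ occurs at most twice in the average $\bar R_k$, and no other site occurs. Consequently,
$$\sum_{k=1}^K2^{-k}\bar R_k\le\frac{16}3\sum_x4^{-\operatorname{level}(x)}R_x\le\frac{16}3\,4^{-K}\sum_iR_i(q).$$
The last step holds because a site of level $k$ carries at least $4^{K-k}$ followers. Combining this with (19) and (20) proves part 2. ∎

## V. EXAMPLES

**Example 1:** Consider a directed path with unit tolerances. If the followers are identical, they have a common phase $a$. Only the constraints (12) involving the leader remain, so
$$\Lambda=\rho(a)\sum_{i=1}^Ni^{-1/n}.$$
By Theorem 2, $\Phi$ is of order $\rho(a)N^{1-1/n}$. Keeping each follower separately within $\kappa/2$ of the leader would cost order $\rho(a)N$.

The saving depends on the phases. If consecutive phases differ by $\pm a'$ with $a'\notin\mathbb Z$, disjoint edges give $\Phi\ge\lfloor N/2\rfloor\rho(a')$.

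For $n=2$, direct integration gives $\rho(a)=\frac12\sqrt{\langle a\rangle(1-\langle a\rangle)}$. Take identical double integrators and the leader $y_0=3\sin2t$ used in [4], so that $u^*=-12\sin2t$. For $\xi\ge12$, the limit of $\sqrt\kappa\,\mathcal N_\kappa$ lies within absolute constant factors of
$$\sqrt N\int_{T_1}^{T_2}\sqrt{|u^*(t)|\big(1-|u^*(t)|/\xi\big)}\,dt.$$

**Example 2:** Let a hub with phase $0$ follow the leader with tolerance $D\ge2$. Let $m$ leaves with phase $1/2$ follow the hub with tolerance $1$. By itself the hub needs no events. If it produces none, its periodic error is constant, and Lemma 1 shows that the leaves need total rate at least $m\rho(1/2)$.

However, the rates $\rho(1/2)$ for the hub and $\rho(1/2)(D+1)^{-1/n}$ for each leaf are admissible. Theorem 2 gives
$$\Phi\le C(\log_2D)^{1/n}\big(1+mD^{-1/n}\big)\rho(1/2).$$
When $D$ is large and $m\ge D^{1/n}$, this is a small fraction of $m\rho(1/2)$. The saving comes from the one follower that needed no events of its own.

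## VI. CONCLUSION

Under a common fixed threshold, continuous control signals and Assumption 1, the least number of events at high accuracy depends on the dynamics only through the order and the feedforward phases. For pairwise tolerances, a fractional vertex cover program determines it up to a factor $O((\log N)^{1/n})$, and up to a constant on paths with equal tolerances. For rates spanning $K$ octaves, the worst loss has exact order $K^{1/n}$.

In terms of $N$, the worst loss lies between $(\log N)^{1/(2n)}$ and $(\log N)^{1/n}$, and we have not closed this gap. Unequal thresholds remain open, as does a comparable formula for averaged errors on digraphs with several in-neighbors per follower.
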